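\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,fullpage,times}

\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\sat}{\operatorname{sat}}
\newcommand{\E}{\mathbb{E}}

\title{Strategyproof Satisfactory Budget Division:\\ What Can Be Promised to a Minority}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In satisfactory budget division, $n$ agents state how much of a unit budget each of $m\ge2$ projects needs. An agent's satisfaction is the number of projects whose funding meets her demand. If reports are taken at face value, every agent can be given satisfaction $m/2-O(\sqrt{m\log (2n)})$. We study what remains of this promise when agents maximize their satisfaction and the division is chosen by a deterministic strategyproof mechanism. $(i)$ We give an anonymous, polynomial-time strategyproof mechanism under which every group forming a fraction $\beta$ of the agents has average satisfaction at least $\beta m/12$. $(ii)$ We prove that the promise must vanish with the size of the group. For every $\delta\in(0,1/2]$ there is $L=\exp(O(\log^2(1/\delta)))$, independent of $m$, such that every deterministic strategyproof mechanism for $n\ge L$ agents leaves, on some instance, $\lfloor n/L\rfloor$ of them with satisfaction at most $\lceil\delta m\rceil$. No anonymity, efficiency, continuity or full spending is assumed. $(iii)$ For $n\ge L$, a deterministic mechanism that always gives everybody more than $\lceil\delta m\rceil$ lets some agent gain more than $m/L^2$ projects by lying. A quantitative gap between $(i)$ and $(ii)$ remains open.
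\end{abstract}

\section{Introduction}

A rule for dividing a common budget only knows what the agents tell it. For this reason, much of the literature on budget aggregation asks how much fairness is compatible with truthful reporting \cite{FPPV21,CCP24,BBPS21}. The question is especially pointed in the model of Gourv\`es, Lampis, Melissinos and Pagourtzis \cite{GLMP25}, where an agent counts the projects that receive at least what she requested. In that model a single division can meet nearly half of the demands of every agent, even in a very large population. Gourv\`es et al.\ close their article by asking for strategyproof algorithms. We construct such algorithms, and we prove a limit that applies to all deterministic ones.

\subsection{The Model}

There are $m\ge2$ projects, a set $N=[n]$ of agents and a divisible budget of value $1$. Let $\mathcal D=\{{\bf x}\in[0,1]^m:\sum_jx_j\le1\}$. Each agent $i$ has a demand vector ${\bf d}^i\in\mathcal D$, and a solution is a vector ${\bf x}\in\mathcal D$. A demand vector is \emph{tight} if its entries sum to $1$. Agent $i$ is \emph{locally satisfied} for project $j$ if $x_j\ge d^i_j$, and her \emph{satisfaction} is
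\[
\sat({\bf d}^i,{\bf x})=|\{j\in[m]:x_j\ge d^i_j\}|.
\]
In the terminology of \cite{GLMP25}, she is satisfied at threshold $\tau$ when this number is at least $\tau$.

A \emph{mechanism} is any function $f:\mathcal D^n\to\mathcal D$. Thus mechanisms are deterministic unless stated otherwise.

\begin{definition}
A mechanism is \emph{$\alpha$-strategyproof} if, whatever the other agents report, no agent can increase her true satisfaction by more than $\alpha$ by reporting a false demand vector. It is \emph{strategyproof} if this holds with $\alpha=0$.
\end{definition}

Equivalently, a mechanism is strategyproof if truthful reporting is a dominant strategy whichever threshold $\tau$ the agent has in mind. This quantifier matters. If all agents care only about one public threshold, their preferences are dichotomous, and maximizing the number of satisfied agents with fixed tie-breaking is just approval voting, which cannot be manipulated \cite{BF78}.

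\begin{example}
For $\tau=m/2$, the coverage maximizer of \cite{GLMP25} outputs a reported vector that satisfies the most agents. Consider two agents with demands
\[
\begin{pmatrix}0.1&0.1&0.2&0.3&0.3\\0.2&0.2&0.25&0.2&0.15\end{pmatrix}.
\]
Only the second vector satisfies both agents. It is selected, and the first agent has satisfaction $3$. If she reports $(0,0.1,0.3,0.3,0.3)$, her report is selected instead, and her true satisfaction rises to $4$.
\end{example}

\subsection{Contributions and Organization}

We consider three questions. Table~\ref{tab} summarizes the answers.

\begin{itemize}
\item \emph{What can be promised when incentives are ignored?} Every agent can have satisfaction $m/2-O(\sqrt{m\log(2n)})$. This benchmark follows from a standard probabilistic argument, given in Section~\ref{sec:bench}.

\item \emph{Can a strategyproof mechanism protect minorities?} Yes, in proportion to their size. The anonymous mechanism of Section~\ref{sec:pos} gives every set of $\beta n$ agents an average satisfaction of at least $\beta m/12$ (Theorem~\ref{thm:pos}). The members of the set need not have similar demands.

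\item \emph{Can it promise a fixed share of the projects to everybody, or to almost everybody?} No. For each $\delta\in(0,1/2]$ there is $L=\exp(O(\log^2(1/\delta)))$ such that, when $n\ge L$, every strategyproof mechanism has an instance on which $\lfloor n/L\rfloor$ agents have satisfaction at most $\lceil\delta m\rceil$. This is our main result (Theorem~\ref{thm:main}, Section~\ref{sec:neg}). It has versions for approximate strategyproofness and, when $m\ge L$, for tight demands. Moreover, when $n\ge8m^7$, the largest satisfaction that a strategyproof mechanism can promise to everybody is exactly $1$.
\end{itemize}

\begin{table}[h]
\centering
\caption{\label{tab}Worst-case guarantees. In the last line, $\delta<1/2$ is fixed and $\delta m$ is an integer. The last column requires $n$ to exceed a constant, which depends on $\delta$ in the last line.}
\medskip
\begin{tabular}{l|ccc}
&no incentive constraint&strategyproof: achieved&strategyproof: limit\\\hline
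average satisfaction&$\ge\lfloor m/2\rfloor$&$\ge\lfloor m/2\rfloor$&\\
least satisfaction&$\ge m/2-O(\sqrt{m\log(2n)})$&$\ge m/(12n)$&$\le\lceil me^{-c\sqrt{\ln n}}\rceil$\\
fraction with $\sat\le\delta m$&$\le e^{-\Omega(m)}$&$\le12\delta$&$\ge e^{-O(\log^2(1/\delta))}$
\end{tabular}
\end{table}

The difficulty of the main result is that $L$ does not depend on $m$. Agents are indifferent between many solutions, and a mechanism may use any range, break ties in any way and waste money. We therefore do not try to characterize strategyproof mechanisms. We fix the reports of more and more agents, until those who remain are almost unable to move the outcome. Section~\ref{sec:binary} does this for one yes/no question per project. Section~\ref{sec:neg} uses such questions to locate the outcome, and then gives the remaining agents demands just above it.

\subsection{Related Work}

Gourv\`es et al.\ \cite{GLMP25} show that a majority of the agents can be satisfied at threshold $m/2$. They also show that any solution spending the whole budget gives every agent satisfaction at least $1$. They do not analyze incentives.

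Strategyproof budget division has mostly been studied for other utilities. Freeman et al.\ \cite{FPPV21} and Caragiannis et al.\ \cite{CCP24} consider $L_1$-distances to ideal divisions. For approval utilities, Brandl et al.\ \cite{BBPS21} prove that efficiency, strategyproofness and a positive share for everybody are incompatible, and Aziz et al.\ \cite{ALV26} study approximate strategyproofness. These utilities are concave in the solution, whereas ours are sums of step functions.

The closest results concern discrete outcomes and agents who count the decisions that they like. Peters \cite{Peters18} proves that no approval-based committee rule is strategyproof, weakly proportional and weakly efficient, when there are $k\ge3$ seats, more than $k$ candidates, and $k$ divides the number of voters. Botan et al.\ \cite{BHST21} and Elkind et al.\ \cite{ENT24} show that maximizing egalitarian welfare exactly is manipulable, in judgment aggregation and in temporal elections respectively. These results do not exclude a constant-share guarantee of the kind studied here. Dokow and Falik \cite{DF12} observe that nondictatorial strategyproof rules exist for Hamming preferences, so the Gibbard--Satterthwaite theorem \cite{Gibbard73,Satterthwaite75} has no direct analogue for counting utilities. A characterization under feasibility constraints is known for the much richer domain of additive preferences \cite{BMN05}.

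Several of our ingredients are classical. Uniform marginals come from Colonel Blotto games \cite{GW50}. Treating agents with equal preferences as one agent is a common device (see, e.g., \cite{Peters18}). Lemma~\ref{lem:thin} uses symmetrization of Rademacher averages \cite{LT91}. Lemma~\ref{lem:freeze} is a quantitative form of the option-set argument of Barber\`a and Peleg \cite{BP90}, in which an agent ranks one outcome first and another second.

\section{Satisfaction Without Incentive Constraints}\label{sec:bench}

Let $p=\lfloor m/2\rfloor$. In this section and the next, we form $p$ disjoint pairs of projects, and a leftover project receives $0$. Each pair has a budget of $1/p$. A \emph{split} $y\in[0,1/p]$ gives $y$ to the first project of the pair and $1/p-y$ to the second.

\begin{observation}\label{obs:pair}
As the split varies, an agent's satisfaction from a pair varies by at most $1$.
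\end{observation}
\begin{proof}
Let $d,d'$ be her two demands. If $d+d'\le1/p$, every split meets at least one of them. Otherwise no split meets both.
\end{proof}

\begin{proposition}\label{prop:bench}
For every instance and every $\lambda>0$, there is a solution under which at most $ne^{-2\lambda^2/p}$ agents have satisfaction at most $p-\lambda$. In particular, some solution gives every agent more than $p-\sqrt{p\ln(2n)/2}$.
\end{proposition}
\begin{proof}
Draw the splits independently and uniformly. A demand $d^i_j$ on a paired project is met with probability at least $1-pd^i_j$. Hence each agent has expected satisfaction at least $2p-p=p$. By Observation~\ref{obs:pair} and Hoeffding's inequality \cite{Hoeffding63}, her satisfaction is at most $p-\lambda$ with probability at most $e^{-2\lambda^2/p}$. Sum over the agents.
\end{proof}

This lottery ignores the reports, so it cannot be manipulated. Our negative results are therefore specific to deterministic mechanisms.

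\section{Two Strategyproof Mechanisms}\label{sec:pos}

Both mechanisms decide each pair from the demands for that pair alone. It thus suffices to prove strategyproofness for one pair.

\subsection{Average Satisfaction}

\begin{proposition}
Choosing in each pair the smallest split that maximizes total satisfaction is strategyproof, and gives average satisfaction at least $\lfloor m/2\rfloor$.
\end{proposition}
\begin{proof}
The maximizers form a nonempty closed set, so the rule is well defined. It does at least as well as the random splits of Proposition~\ref{prop:bench}. Suppose that a lie changes the split from $y$ to $y'$ and benefits the liar. Her true report favors $y'$ over $y$ by $1$, and by Observation~\ref{obs:pair} no report favors it by more. So $y'$ also beats $y$ when she is truthful, a contradiction.
\end{proof}

This rule offers no protection to a minority, since a united majority can impose every split.

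\subsection{Satisfaction of Every Minority}

The {\sc posted price} mechanism funds the first project $j$ of each pair as if money had a fixed price. It selects the smallest maximizer of
\begin{equation}\label{eq:price}
y\ \longmapsto\ |\{i\in N:d^i_j\le y\}|-npy\qquad(y\ge0),
\end{equation}
and gives the rest of the pair's budget to the second project. Every maximizer is $0$ or a demand, so the split can be computed in polynomial time. It is at most $1/p$, because (\ref{eq:price}) is nonnegative at $0$ and negative beyond $1/p$.

\begin{theorem}\label{thm:pos}
The {\sc posted price} mechanism is anonymous and strategyproof. Under it, every nonempty set $S$ of agents has average satisfaction at least $\frac{p|S|}{4n}\ge\frac{m|S|}{12n}$.
\end{theorem}
\begin{proof}
Anonymity is clear. Fix a pair and an agent whose demand for its first project is $d$. Suppose that reporting $d'$ changes the split from $y$ to $y'\ne y$. Write the optimality of $y$ against $y'$ under the true report, and that of $y'$ against $y$ under the false one. One of the two inequalities is strict because of the tie-breaking. Adding them gives
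\[
{\bf 1}(y\ge d)-{\bf 1}(y'\ge d)\ >\ {\bf 1}(y\ge d')-{\bf 1}(y'\ge d').
\]
If $y'>y$, the left-hand side must be $0$. The agent gains nothing on the first project, and the second one receives less. If $y'<y$, the right-hand side is nonnegative, so the left-hand side is $1$. She loses the first project and gains at most the second. In both cases the lie does not help.

Now fix $S$, and let $s=|S|$. Consider a pair with split $y$ in which $k$ members of $S$ have neither demand met. Let $y<y_1\le\dots\le y_k$ be their demands for the first project. Comparing $y$ with $y_\ell$ in (\ref{eq:price}) gives $y_\ell\ge y+\ell/(np)$. Each of these agents also demands more than $1/p-y$ for the second project. Their total demand on the pair is therefore at least $(k+k^2/(2n))/p$.

Let $\bar k$ be the average of $k$ over the $p$ pairs. The total demand of $S$ is at most $s$, so convexity gives
\[
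\bar k+\frac{\bar k^2}{2n}\le s .
\]
If $\bar k\ge3s/4$, this yields $s-\bar k\ge 9s^2/(32n)\ge s^2/(4n)$. Otherwise $s-\bar k>s/4\ge s^2/(4n)$. The total satisfaction of $S$ is at least $p(s-\bar k)$, and $p\ge m/3$.
\end{proof}

In particular, at most $12\delta n$ agents have satisfaction at most $\delta m$.

\section{Mechanisms with Binary Outcomes}\label{sec:binary}

This section provides the tool behind the main result. A \emph{binary mechanism} $F$ receives from each agent a message, taken from an arbitrary common set, and outputs a subset of a set $[m]$ of items. We identify subsets with vectors of $\{0,1\}^m$. We write $h(X,Y)$ for the Hamming distance, and $h_D(X,Y)$ for the number of items of $D$ on which $X$ and $Y$ differ.

The \emph{diameter} of $F$ is the largest distance between two of its outcomes. A \emph{restriction} of $F$ to a set $S$ of agents is obtained by fixing the messages of all other agents. Every outcome of a restriction is an outcome of $F$.

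\begin{definition}
A binary mechanism \emph{handles} a vector $b\in\mathbb R^m$ \emph{with slack} $\alpha$ if there is a message $[b]$ with the following property. Take any profile of messages, with outcome $X$, and let any set of agents switch to $[b]$. Then the new outcome $X'$ satisfies $\langle b,X'\rangle\ge\langle b,X\rangle-\alpha$.
\end{definition}

In other words, a group that sends $[b]$ obtains, up to $\alpha$, the best outcome for $b$ that is available to it. The property passes to restrictions. When a statement below has more agents than it needs, we fix the surplus agents arbitrarily.

\begin{theorem}\label{thm:binary}
Let $k$ be a power of $3$, let $t\ge1$ be an integer, and let $C_0=22\cdot10^8$. Suppose that a binary mechanism with at least $k^5t$ agents handles every $b\in\{0,1\}^m$ with slack $m/k$. Then it has a restriction to $t$ agents of diameter at most $C_0m/k$.
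\end{theorem}

We have not optimized the constants. The proof first enlarges the set of vectors that are handled, from $\{0,1\}^m$ to $\{-1,1\}^m$ and then to $[-1,1]^m$. It then exploits these richer preferences.

\subsection{From Counting to Weighted Preferences}

\begin{lemma}\label{lem:flat}
If $F$ has $qt$ agents and handles every $b\in\{0,1\}^m$ with slack $\alpha$, then some restriction to $t$ agents handles every $b\in\{-1,1\}^m$ with slack $3\alpha+m/q$.
\end{lemma}
\begin{proof}
Form groups $S_1,\dots,S_q$ of size $t$. Initially everybody sends the message of the all-ones vector, and the outcome is $X_0$. For $a=1,\dots,q$ in turn, let $S_a$ switch to messages that minimize the cardinality of the outcome, given the current messages of the others. Call the new outcome $X_a$. For some $a$ we have $|X_{a-1}|-|X_a|\le m/q$.

Fix the agents outside $S_a$ as they were during that step. Every outcome $X$ of this restriction satisfies $|X_a|\le|X|\le|X_{a-1}|+\alpha$. So $|X|$ varies by at most $\alpha+m/q$. For $b\in\{-1,1\}^m$, let $b'\in\{0,1\}^m$ indicate its positive entries. Since $\langle b,X\rangle=2\langle b',X\rangle-|X|$, the message $[b']$ has the required slack for $b$.
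\end{proof}

\begin{lemma}\label{lem:thin}
If $F$ has $qt$ agents and handles every $b\in\{-1,1\}^m$ with slack $\alpha$, then some restriction to $t$ agents handles every $b\in[-1,1]^m$ with slack $5\alpha+2m/\sqrt q$.
\end{lemma}
\begin{proof}
For a nonempty $R\subseteq\{0,1\}^m$, let $w(R)=\E\max_{Y\in R}\langle\sigma,Y\rangle$, where $\sigma$ is uniform in $\{-1,1\}^m$. We first find a restriction whose set of outcomes has small $w$.

Form groups $S_1,\dots,S_q$ of size $t$ and draw independent uniform sign vectors $\sigma^1,\dots,\sigma^q$. Let $S_a$ send $[\sigma^a]$, and let $X$ be the outcome. Let $R_a$ be the set of outcomes of the restriction to $S_a$ in which the other groups keep these messages. The set $R_a$ is independent of $\sigma^a$, so
\[
\E\,w(R_a)=\E\max_{Y\in R_a}\langle\sigma^a,Y\rangle\le\alpha+\E\langle\sigma^a,X\rangle .
\]
Moreover,
\[
\sum_a\E\langle\sigma^a,X\rangle\le\sum_{j}\E\max\Big\{0,\sum_a\sigma^a_j\Big\}\le\frac{m\sqrt q}2 .
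\]
Hence some restriction has a set of outcomes $R$ with $w(R)\le\alpha+m/(2\sqrt q)$.

Define the seminorm $\|v\|=\max_{Y,Y'\in R}\langle v,Y-Y'\rangle$, so that $\E\|\sigma\|=2w(R)$. Given $b\in[-1,1]^m$, let $\xi$ be a sign vector with independent entries and mean $b$, and let $\xi'$ be an independent copy. Conditionally on the set $T$ where they differ, $\xi-\xi'$ is distributed as $2\sigma_T$, where $\sigma_T$ equals $\sigma$ on $T$ and $0$ elsewhere. Jensen's inequality gives $\E\|\sigma_T\|\le\E\|\sigma\|$ for each $T$, and also the first inequality in
\[
\E\|\xi-b\|\le\E\|\xi-\xi'\|\le2\,\E\|\sigma\|=4w(R).
\]
So some sign vector $\xi$ has $\|\xi-b\|\le4w(R)$. In the restriction, the message $[\xi]$ handles $b$ with slack $\alpha+4w(R)$.
\end{proof}

\subsection{From Weighted Preferences to a Small Diameter}

The next lemma says that a group which can change some items against the united will of the other agents can make nearly all of these changes permanent.

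\begin{lemma}\label{lem:freeze}
Suppose that $F$ handles every $b\in[-1,1]^m$ with slack $\varepsilon>0$ and has diameter at most $\Delta$, where $\Delta\ge4\varepsilon$. Put $\theta=8\sqrt{\varepsilon\Delta}$. Let $z$ be an outcome, and partition the agents into $M$ and $G$, where $G$ may be empty. Then there are a set $D\subseteq[m]$ and a restriction $F'$ to $G$ such that:
\begin{enumerate}
\item[(i)] some restriction of $F$ to $M$ has diameter at most $2|D|$;
\item[(ii)] every outcome of $F'$ agrees with $z$ on at most $\theta$ items of $D$;
\item[(iii)] some outcome of $F'$ differs from $z$ on at most $\theta$ items outside $D$.
\end{enumerate}
\end{lemma}
\begin{proof}
Any affine cost function on $\{0,1\}^m$ with coefficients in $[-1,1]$ has a message with which every group minimizes it up to $\varepsilon$. We use three such messages. We write $F(A,B)$ for the outcome when all of $M$ sends $A$ and all of $G$ sends $B$.

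Let $Z$ be the message for the cost $h(\cdot,z)$. Among the outcomes available to $M$ when $G$ sends $Z$, let $y$ be one that is farthest from $z$. Let $D$ be the set of items on which $y$ and $z$ differ. Then (i) holds.

Put $\eta=2\sqrt{\varepsilon/\Delta}\le1$, and let $P$ and $Q$ be the messages for the costs
\[
c_P(X)=\tfrac12\big(h(X,y)+(1-\eta)h(X,z)\big),\qquad
c_Q(X)=h_D(X,z)+\eta\,h_{[m]\setminus D}(X,z).
\]
Thus $P$ prefers $y$ to $z$ by a small margin, while $Q$ wants $z$ and cares mostly about $D$. Let $F'$ be the restriction in which $M$ sends $P$.

First let $u=F(P,Z)$. Since $y$ is available to $M$, we have
\[
h(u,y)+(1-\eta)h(u,z)\le(1-\eta)|D|+2\varepsilon.
\]
Together with $h(u,z)\ge|D|-h(u,y)$, this gives
\begin{equation}\label{eq:u}
h(u,y)\le2\varepsilon/\eta\le\theta ,
\end{equation}
which proves (iii).

Next let $v=F(Q,Q)$. Since $z$ is available to the set of all agents, $c_Q(v)\le\varepsilon$. Hence $h(v,z)\le\varepsilon/\eta$.

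Now let $W=F(P,Q)$. When $M$ sends $P$, the outcome $W$ is available to $G$, and $G$ obtains $u$ by sending $Z$. So by (\ref{eq:u}),
\[
h(W,z)\ge h(u,z)-\varepsilon\ge|D|-3\varepsilon/\eta .
\]
When $G$ sends $Q$, the outcome $v$ is available to $M$, and $M$ obtains $W$ by sending $P$. So
\[
h(W,y)+(1-\eta)h(W,z)\le h(v,y)+h(v,z)+2\varepsilon\le|D|+4\varepsilon/\eta .
\]
The last two inequalities imply $h(W,y)\le\eta|D|+7\varepsilon/\eta$.

Finally, let $X$ be any outcome of $F'$. Since $G$ obtains $W$ by sending $Q$,
\[
h_D(X,z)+\eta\Delta\ \ge\ c_Q(X)\ \ge\ c_Q(W)-\varepsilon\ \ge\ |D|-h(W,y)-\varepsilon .
\]
As $|D|\le\Delta$, we get $|D|-h_D(X,z)\le2\eta\Delta+8\varepsilon/\eta=\theta$. This is (ii).
\end{proof}

Permanent changes accumulate, so they cannot all be large.

\begin{lemma}\label{lem:contract}
Suppose that $F$ has $8t$ agents, handles every $b\in[-1,1]^m$ with slack $\varepsilon>0$, and has diameter at most $\Delta$, where $\Delta\ge10^8\varepsilon$. Then some restriction to $t$ agents has diameter at most $\Delta/3$.
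\end{lemma}
\begin{proof}
Here $\theta=8\sqrt{\varepsilon\Delta}\le8\Delta/10^4$. Form groups $S_1,\dots,S_8$ of size $t$. Let $F_0=F$ and let $z_0$ be any outcome. For $a=1,\dots,8$, apply Lemma~\ref{lem:freeze} to $F_{a-1}$ with $M=S_a$ and $z=z_{a-1}$. This gives a set $D_a$, a restriction $F_a$ to the later groups, and an outcome $z_a$ of $F_a$ as in (iii). If some $|D_a|\le\Delta/6$, we are done by (i). Suppose that this never happens.

Call an item $j$ \emph{exceptional} if one of the following holds:
\begin{itemize}
\item for some $a\le a'$, we have $j\in D_a$ and $z_{a'}$ agrees with $z_{a-1}$ on $j$;
\item for some $a$, we have $j\notin D_a$ and $z_a$ differs from $z_{a-1}$ on $j$.
\end{itemize}
For $a\le a'$, the vector $z_{a'}$ is an outcome of $F_a$. So (ii) and (iii) show that at most $36\theta+8\theta=44\theta$ items are exceptional.

Along the sequence $z_0,\dots,z_8$, a nonexceptional item changes at step $a$ if and only if it lies in $D_a$, and it never changes back. It therefore lies in at most one $D_a$, and if it lies in one, then $z_0$ and $z_8$ differ on it. Hence
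\[
\Delta\ \ge\ h(z_0,z_8)\ \ge\ \sum_{a=1}^8(|D_a|-44\theta)\ >\ \frac{4\Delta}3-352\theta\ >\ \Delta,
\]
a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:binary}]
Lemma~\ref{lem:flat} with $q=k$ leaves $k^4t$ agents, and sign vectors are handled with slack $4m/k$. Lemma~\ref{lem:thin} with $q=k^2$ leaves $k^2t$ agents, and all of $[-1,1]^m$ is handled with slack $\varepsilon=22m/k$.

Write $k=3^\ell$, so that $k^2\ge8^\ell$, and let $\Delta_i=\max\{m/3^i,10^8\varepsilon\}$. By Lemma~\ref{lem:contract} and induction on $i\le\ell$, there is a restriction to $8^{\ell-i}t$ agents of diameter at most $\Delta_i$. Finally, $\Delta_\ell=C_0m/k$.
\end{proof}

\section{Limits of Strategyproof Budget Division}\label{sec:neg}

\subsection{Any Number of Projects}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for every $\delta\in(0,1/2]$, some integer $L\le\exp(C\ln^2(1/\delta))$ has the following properties for all $m\ge2$ and $n\ge L$.
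\begin{enumerate}
\item[(a)] Every deterministic strategyproof mechanism has an instance on which at least $\lfloor n/L\rfloor$ agents have satisfaction at most $\lceil\delta m\rceil$.
\item[(b)] Every deterministic $(m/L^2)$-strategyproof mechanism has an instance on which some agent has satisfaction at most $\lceil\delta m\rceil$.
\item[(c)] If $m\ge L$, then (a) and (b) also hold when all true and reported demand vectors must be tight.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $r$ be the least integer with $2^r\ge24/\delta^3$. Let $k$ be the least power of $3$ with $k\ge480C_0/\delta^4$. Put $\gamma=C_0/k$ and $L=k^{25r}$. Then $\ln L=O(\ln^2(1/\delta))$. Since $2^r<48/\delta^3$, we also have
\begin{equation}\label{eq:par}
5\cdot2^r\gamma\le\delta/2 .
\end{equation}
Throughout the proof we rescale money so that the budget is $m$. Restrictions of a budget mechanism are defined as in Section~\ref{sec:binary}.

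\medskip\noindent\emph{Step 1: groups with a common demand.}
In case (a), let $t=\lfloor n/L\rfloor$. In case (b), let $t=1$. Fix all but $Lt$ agents arbitrarily. Suppose that some of the remaining agents change their reports to a common vector $\bf d$, one at a time. In case (a), no change decreases the value of $\sat({\bf d},\cdot)$ at the outcome, since otherwise an agent with true demand $\bf d$ would gain by undoing it. In case (b), each of the at most $L$ changes decreases it by at most $m/L^2$. In both cases,
\begin{equation}\label{eq:group}
\text{when any set of agents switches to }{\bf d},\text{ the value of }\sat({\bf d},\cdot)\text{ drops by at most }m/L.
\end{equation}

\medskip\noindent\emph{Step 2: asking one question per project.}
Consider a restriction with $k^{25}t'$ agents, and positive numbers $B_1,\dots,B_m$ of sum at most $3m$. We claim that there is a further restriction to $t'$ agents in which any two outcomes ${\bf y},{\bf y}'$ satisfy
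\begin{equation}\label{eq:question}
|\{j:{\bf 1}(y_j\ge B_j)\ne{\bf 1}(y'_j\ge B_j)\}|\le5\gamma m .
\end{equation}

Projects with $B_j>m$ never contribute. Go through the other projects in order and put them into parts, starting a new part whenever the sum of the $B_j$ in the current one would exceed $m$. Any two consecutive parts have total sum above $m$, so there are at most five parts.

For a part $J$, consider the binary mechanism whose messages are demand vectors, and which outputs $X=\{j\in J:x_j\ge B_j\}$ when the budget mechanism outputs $\bf x$. For $A\subseteq[m]$, let ${\bf d}^A$ equal $B_j$ on $A\cap J$ and $0$ elsewhere. This is a valid demand vector, and
\[
\sat({\bf d}^A,{\bf x})=m-|A\cap J|+|A\cap X| .
\]
By (\ref{eq:group}), every vector of $\{0,1\}^m$ is handled with slack $m/L\le m/k$.

In case (c), make ${\bf d}^A$ tight by adding the missing amount to its first coordinate. For every $\bf x$, this lowers $\sat({\bf d}^A,{\bf x})$ by $0$ or $1$. The slack is then at most $m/L+1\le2m/L\le m/k$.

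Theorem~\ref{thm:binary} therefore applies. It divides the number of agents by $k^5$ and leaves at most $\gamma m$ disagreements on $J$. Further restrictions preserve this bound, so treating the parts in succession proves (\ref{eq:question}).

\medskip\noindent\emph{Step 3: locating the outcome.}
Let $\varphi(v)=v/(1+v)$, an increasing bijection from $[0,\infty)$ to $[0,1)$. A \emph{cell of depth $\ell$} is the preimage under $\varphi$ of an interval $[a,a+2^{-\ell})\subseteq[0,1)$, where $a$ is a multiple of $2^{-\ell}$. We prove the following by induction on $\ell\le r$.
\begin{quote}
There is a restriction to $k^{25(r-\ell)}t$ agents in which any two outcomes lie in different cells of depth $\ell$ on at most $e_\ell=5(2^\ell-1)\gamma m$ projects.
\end{quote}

For $\ell=0$ there is only one cell. Given the restriction for $\ell<r$, choose one of its outcomes $\bf x$. If $\varphi(x_j)\in[a,a+2^{-\ell})$, let $B_j=\varphi^{-1}(a+2^{-\ell-1})$. This point splits the cell of $x_j$ into two cells of depth $\ell+1$. Since $1-a\ge2^{-\ell}$,
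\[
\frac1{1+B_j}=1-a-2^{-\ell-1}\ge\frac{1-a}2\ge\frac1{2(1+x_j)} .
\]
So $B_j\le1+2x_j$, and $\sum_jB_j\le3m$.

Apply Step 2, and let ${\bf y},{\bf y}'$ be outcomes of the new restriction. On all but $2e_\ell$ projects, both lie in the same cell of depth $\ell$ as $\bf x$. On all but $5\gamma m$ projects, they lie on the same side of $B_j$. As $2e_\ell+5\gamma m=e_{\ell+1}$, the induction is complete.

We obtain a restriction to $t$ agents, and $e_r\le\delta m/2$ by (\ref{eq:par}).

\medskip\noindent\emph{Step 4: a demand just out of reach.}
Let $\bf x$ be an outcome of this last restriction. Let $T$ be a set of $\lceil\delta m/2\rceil$ projects with the largest values of $x_j$. Define
\[
d_j=0\quad(j\in T),\qquad d_j=x_j+\delta/2\quad(j\notin T).
\]
Since $\sum_{j\notin T}x_j\le(1-\delta/2)m$, this is a valid demand vector. For $j\notin T$ we have $x_j\le m/|T|\le2/\delta$, and therefore
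\[
\varphi(d_j)-\varphi(x_j)=\frac{\delta/2}{(1+x_j)(1+d_j)}\ge\frac{\delta/2}{(3/\delta)(4/\delta)}=\frac{\delta^3}{24}\ge2^{-r}.
\]
So an outcome that meets $d_j$ for some $j\notin T$ lies outside the depth-$r$ cell of $x_j$ on that project.

Consider the instance in which the $t$ remaining agents have demand $\bf d$, and every other agent has as her demand the report at which she was fixed. Each of the $t$ agents has satisfaction at most $|T|+e_r<\delta m+1$, hence at most $\lceil\delta m\rceil$. In case (c), first increase a coordinate of $\bf d$ to make it tight. The bound holds for every outcome of the restriction, so it is unaffected.
\end{proof}

Let $\tau_{\rm sp}(n,m)$ be the largest threshold at which some strategyproof mechanism satisfies all agents in every instance. Combining Theorem~\ref{thm:pos} with Theorem~\ref{thm:main} for $\delta=\exp(-\sqrt{(\ln n)/C})$ gives the following.

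\begin{corollary}\label{cor}
There are absolute constants $c>0$ and $n_0$ such that, for all $n\ge n_0$ and $m\ge2$,
\[
\frac m{12n}\ \le\ \tau_{\rm sp}(n,m)\ \le\ \Big\lceil m\,e^{-c\sqrt{\ln n}}\Big\rceil .
\]
\end{corollary}

\subsection{Few Projects}

When agents greatly outnumber projects, a direct argument gives the exact value. The worst-off agent can then be promised no more than under a fixed division of the whole budget.

\begin{proposition}
If $n\ge8m^7$, then $\tau_{\rm sp}(n,m)=1$.
\end{proposition}
\begin{proof}
Always returning $(1/m,\dots,1/m)$ is strategyproof and meets at least one demand of each agent.

Conversely, take a strategyproof mechanism and let $K=2m^2$. A \emph{request} is a pair $(j,\ell)\in[m]\times[K]$, and $\bf x$ \emph{grants} it if $x_j\ge\ell/K$. Let each agent independently draw a uniform request $(j,\ell)$, demand $\ell/K$ for project $j$, and demand $0$ elsewhere. The number of agents drawing a given request has mean $n/(mK)$ and variance at most $n/(mK)$. Any solution grants at most $K$ of the $mK$ requests. Summing the absolute deviations over all requests, we see that the expected number of agents whose request is granted is at most $n/m+\sqrt{nmK}$.

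Call a request \emph{reachable} for agent $i$ if it is granted under some report of hers, given the reports of the others. The set of reachable requests is independent of her own draw. By strategyproofness, her request is granted whenever it is reachable. Hence, for some agent and some reports of the others, the number of reachable requests is at most
\[
\frac{mK}n\Big(\frac nm+\sqrt{nmK}\Big)=K\Big(1+m\sqrt{\frac{mK}n}\Big)\le K\Big(1+\frac1{2m}\Big).
\]
Let $g_j$ of these requests concern project $j$. No report of hers obtains $d_j=(g_j+1)/K$ on that project, and $\sum_jd_j\le1+1/m$. Replace a largest $d_j$ by $0$. The sum is now at most $(1+1/m)(1-1/m)<1$. With this demand vector her satisfaction is $1$.
\end{proof}

\section{Conclusion and Future Work}

In satisfactory budget division, a deterministic strategyproof mechanism can keep the average satisfaction at $\lfloor m/2\rfloor$, or protect every minority in proportion to its size. It cannot promise a fixed share of the projects to arbitrarily small minorities, although nearly half of the projects can be promised when incentives are ignored.

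We have not determined the exact rate. We conjecture that the lower bound of Corollary~\ref{cor} is essentially tight, that is, $\tau_{\rm sp}(n,m)=\Theta(1+m/n)$. Theorem~\ref{thm:binary} costs only a polynomial factor in the number of agents. The larger loss in Theorem~\ref{thm:main} comes from applying it $O(\log(1/\delta))$ times in succession.

The threshold $\tau=m/2$ raises a further question. A majority of the agents can always be satisfied at this threshold \cite{GLMP25}. Can a strategyproof mechanism always satisfy a positive fraction of them, independent of $n$ and $m$?

\begin{thebibliography}{99}

\bibitem{ALV26} H. Aziz, P. Lederer, and J. Vollen. Approximate strategyproofness in approval-based budget division. arXiv:2605.11736, 2026.

\bibitem{BMN05} S. Barber\`a, J. Mass\'o, and A. Neme. Voting by committees under constraints. \emph{Journal of Economic Theory}, 122, 2005.

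\bibitem{BP90} S. Barber\`a and B. Peleg. Strategy-proof voting schemes with continuous preferences. \emph{Social Choice and Welfare}, 7, 1990.

\bibitem{BHST21} S. Botan, R. de Haan, M. Slavkovik, and Z. Terzopoulou. Egalitarian judgment aggregation. arXiv:2102.02785, 2021.

\bibitem{BF78} S. J. Brams and P. C. Fishburn. Approval voting. \emph{American Political Science Review}, 72, 1978.

\bibitem{BBPS21} F. Brandl, F. Brandt, D. Peters, and C. Stricker. Distribution rules under dichotomous preferences: Two out of three ain't bad. In \emph{Proceedings of EC}, 2021.

\bibitem{CCP24} I. Caragiannis, G. Christodoulou, and N. Protopapas. Truthful aggregation of budget proposals with proportionality guarantees. \emph{Artificial Intelligence}, 2024. arXiv:2203.09971.

\bibitem{DF12} E. Dokow and D. Falik. Models of manipulation on aggregation of binary evaluations. arXiv:1201.6388, 2012.

\bibitem{ENT24} E. Elkind, T. Y. Neoh, and N. Teh. Temporal elections: Welfare, strategyproofness, and proportionality. arXiv:2408.13637, 2024.

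\bibitem{FPPV21} R. Freeman, D. M. Pennock, D. Peters, and J. Wortman Vaughan. Truthful aggregation of budget proposals. \emph{Journal of Economic Theory}, 193, 2021.

\bibitem{Gibbard73} A. Gibbard. Manipulation of voting schemes: A general result. \emph{Econometrica}, 41, 1973.

\bibitem{GLMP25} L. Gourv\`es, M. Lampis, N. Melissinos, and A. Pagourtzis. Satisfactory budget division. arXiv preprint, 2025. Extended abstract in \emph{Proceedings of AAMAS}, 2025.

\bibitem{GW50} O. Gross and R. Wagner. A continuous Colonel Blotto game. RAND Research Memorandum RM-408, 1950.

\bibitem{Hoeffding63} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58, 1963.

\bibitem{LT91} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem{Peters18} D. Peters. Proportionality and strategyproofness in multiwinner elections. In \emph{Proceedings of AAMAS}, 2018. Revised version: arXiv:2104.08594.

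\bibitem{Satterthwaite75} M. A. Satterthwaite. Strategy-proofness and Arrow's conditions. \emph{Journal of Economic Theory}, 10, 1975.

\end{thebibliography}

\end{document}
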